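# False power laws after bias reduction: what recapture estimates in a traceroute-sampled random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traceroute sampling can make a homogeneous graph look scale-free. Flaxman and Vera proposed to correct this with a capture-recapture estimate of each degree. We ask whether the correction can create a power law of its own, and show that it can.

We find the estimator's limit law in random graphs whose expected degrees are within a constant factor of one another and lie between $\log n$ and $n/\log^2 n$ in order, excluding certain narrow windows of density. Routes are shortest paths with ties broken by link noise, every vertex is a target, and there is a fixed number of monitors of minimum expected degree. Every exponent $\tau>1$ occurs in the tail of this limit law for a suitable degree distribution. For $G_{n,p}$ we determine when the ratio of estimated to true degree tends to 1. At polynomial densities it tends to 0, and the rescaled estimates have a tail of exponent 2. We also give a rule, using only the observed counts, that selects vertices whose estimates are nearly proportional to their degrees.

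## 1 Introduction

A traceroute map is a union of routes from a few monitors, and it misses many links far from those monitors. Its degree distribution can be badly wrong. Seen from one monitor, an Erdős–Rényi graph appears to have degree frequencies proportional to $1/k$ [1, 5, 9].

Flaxman and Vera [7] proposed a correction borrowed from wildlife surveys. Suppose one monitor sees $A$ links at a node, another sees $B$, and $C$ are seen by both. They estimate the degree by $AB/C$, provided $C\ge3$. They state, with a proof sketch, that the resulting distribution is asymptotically correct for $G_{n,p}$ whenever $np\gg\log n$. They also remark that the argument adapts to other degree distributions with large mean. On internet data, their corrected distribution is still a power law.

The weight of that observation depends on a question which seems not to have been asked: *can the correction itself produce a power law, and if so, what sets the exponent?*

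### 1.1 Our contribution

We work in the routing model of the experiments in [7]. All results assume the conditions of Section 2: bounded vertex weights, degree scale $\log n\ll d\le n/\log^2n$ outside the windows $d^k\asymp n\log d$, all vertices as targets, and a fixed number of minimum-weight monitors.

1. We find the limit law of the estimator over the vertices where it is finite (Theorem 1).
2. In $G_{n,p}$, the ratio of estimated to true degree tends to 1 when $\log d\ll(\log n)^{1/4}$, and we give the exact condition (Corollary 1). For $d=n^\alpha$ with $0<\alpha<1$, the estimates are of order $n^{1/\ell}$ up to logarithms, where $\ell=\lfloor1/\alpha\rfloor+1$. Their limit law has exponent 2. So Theorem 1 of [7] is false for the routing rule of that paper's experiments.
3. With unequal weights, false power laws appear already at polylogarithmic degree (Corollary 2). Suppose the fraction of weights within $y$ of the minimum scales as $y^r$, with $r>0$. Then the exponent is $1+1/r$. It reflects the *smallest* degrees in the graph.
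4. On the vertices with $A\approx B\approx C^2$ on a logarithmic scale, the estimates are nearly proportional to the true degrees (Corollary 3).

The mechanism is as follows. At a typical vertex with $C\ge3$, each monitor catches a vanishing fraction of the links. Such a selective sample favors the links that are easiest to catch: those with little noise, leading to neighbors of nearly minimum degree. In effect, the estimator counts only these links.

### 1.2 Related work

The bias of a single tree was observed by Lakhina et al. [9], and analyzed by Clauset and Moore [5] and Achlioptas et al. [1]. The exponential decay of capture probability with discovery time, which reappears below, is central to [5]. Bhamidi et al. [2] treat a single tree under general edge weights, and name several sources as a natural extension. Koehler and Shin [8] compute overlaps of shortest-path trees with one source in two correlated graphs. Viger et al. [13] apply species-estimation methods to the number of nodes. We know of no limit law for the estimator of [7].

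It is classical that unequal catchability biases recapture estimates downward, and that stratification helps; see Sekar and Deming [12]. Counting paths by Poisson approximation goes back to work on random graph diameters [3]. The new step here is to find the catchabilities that two shortest-path trees generate, at the rare vertices that the estimator retains.

### 1.3 Outline of what follows

Section 2 defines the model. Section 3 states and proves the limit theorem. Section 4 derives the false power laws, Section 5 gives the selection rule, and Section 6 concludes.

## 2 Estimation technique and model

We use the random graph of Chung and Lu [4]. Each of $n$ vertices has a weight $w_v\in[1,K]$, with $K$ fixed. Each pair $uv$ is an edge independently with probability $pw_uw_v$. Put
$$M=\sum_v w_v^2,\qquad d=pM,\qquad d_u=pw_u\sum_vw_v\asymp d .$$
If all weights are 1, this is $G_{n,p}$ and $d=np$.

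Each edge has an independent *noise* $\eta_e$, uniform on $[0,1]$. The noise of a path is the sum over its edges. The *route* between two vertices is the path of least noise among those with fewest edges. When the diameter is below $n/2-1$, this is the rule of [7], where lengths are uniform on $[1-1/n,1+1/n]$.

The routes from a monitor $s$ to all vertices form a tree. Let $N_s(u)$ be the neighbors of $u$ in this tree. For two monitors $s,t$, put
$$A_u=|N_s(u)|,\qquad B_u=|N_t(u)|,\qquad C_u=|N_s(u)\cap N_t(u)|.$$
On the set $\mathcal S=\{u:C_u\ge3\}$, the estimate is $\widehat{\deg}(u)=A_uB_u/C_u$. Elsewhere it is infinite. With several disjoint pairs of monitors, [7] takes the median of the finite estimates.

We assume the following throughout.

- **(A1)** The empirical distribution function of the weights is uniformly within $n^{-1/3}$ of that of a fixed law $\omega$. There are constants $c_0>0$ and $r\ge0$ with $\omega([1,1+y])\sim c_0y^r$ as $y\downarrow0$. The monitors are fixed vertices of weight 1.
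- **(A2)** $\log n\ll d\le n/\log^2n$.
- **(A3)** For some integer $\ell=\ell(n)$, the quantity $\lambda=d^\ell/M$ satisfies $\log d\ll\lambda\ll d\log d$. Either $\ell$ is constant or $\ell\to\infty$.

Up to passing to subsequences, (A3) excludes only the densities with $d^k\asymp n\log d$ for an integer $k$. It includes the case $d^k=n$ singled out in the proof sketch of [7]. Note that $2\le\ell\le\log n$. By (A2) and Chernoff's bound, with high probability $\deg(u)\sim d_u$ for all $u$.

Set
$$m=\ell-1,\qquad q=\lim(1-1/\ell),\qquad b=M^{1/\ell}=d\lambda^{-1/\ell},\qquad L=\log b .$$
Then $d^{1/3}\le b\le d$. Let $F_k$ be the distribution function of a sum of $k$ independent uniform variables, with $F_0=1$, and put
$$\mu_k(z)=d^kF_k(z)/M .$$
For $k\ge1$, the expected number of $k$-edge paths from $v$ to $v'$ with noise below $z$ is at most $w_vw_{v'}\mu_k(z)$. It equals this up to a factor $1-O(k^2/n)$.

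Let $x(\alpha)$ solve $\mu_\ell(x)=\alpha L$. Define
$$\gamma=\mu_\ell'(x(1)),\qquad Z=M\mu_m(x(1))^2,\qquad \chi=\frac{(\log d)^3\log(\lambda/\log d)}{\log n},$$
$$g(h)=\int_0^1e^{-hy}\,dy,\qquad c=\frac{c_0\,\Gamma(r+1)}{\int w\,d\omega}.$$
The function $g$ decreases, $hg(h)$ increases, and $g(h)\asymp1/(1+h)$. In particular, changing $h$ by a factor $1\pm\delta$ changes $g(h)$ by a factor $1+O(\delta)$, uniformly in $h$.

## 3 Theoretical analysis

Let $W$ have the law $\omega_2(dw)\propto w^2\omega(dw)$. Independently, let $(U,V)$ have density proportional to $(UV)^{q-1}$ on the triangle $U,V>0$, $U+V<1$. Put $a_q=\Gamma(q+1)^2/\Gamma(2q+1)$ and
$$R(U,V)=c\left(\frac1{LU}+\frac1{LV}\right)^{r}\frac{g(\gamma U^q)\,g(\gamma V^q)}{g(\gamma U^q+\gamma V^q)} .$$
If the routes to $u$ from $s$ and $t$ have noises $x$ and $x'$, set $U_u=\mu_\ell(x)/L$ and $V_u=\mu_\ell(x')/L$. We write $\Rightarrow$ for weak convergence, in probability, of the empirical law over $u\in\mathcal S$.

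**Theorem 1.** *Assume (A1)–(A3).*

*(a) $Z\to\infty$, $\;|\mathcal S|=(a_q+o_p(1))Z$, and $(w_u,U_u,V_u)\Rightarrow(W,U,V)$.*

*(b) Fix $\delta>0$. With high probability, all but $\delta|\mathcal S|$ vertices of $\mathcal S$ satisfy*
$$\widehat{\deg}(u)=(1\pm\delta)\,R(U_u,V_u)\deg(u),$$
*and have $\log_bA_u$, $\log_bB_u$, $\log_bC_u$ within $\delta$ of $1-U_u$, $\;1-V_u$, $\;1-U_u-V_u$, respectively.*

*(c) With a fixed number of disjoint monitor pairs, only $o_p(Z)$ vertices receive more than one finite estimate. So the median estimator has the same limit laws as the two-monitor estimator.*

The proof counts the vertices that both monitors reach early, and then counts the children of such a vertex in the two trees.

### 3.1 The noise of a short path

**Lemma 1.**

*(a) If $\mu_\ell(z)\ge1$ and $1\le k\le\ell$, then $\mu_{k-1}(z)\le e^2\mu_k(z)/b$.*

*(b) Uniformly for $\alpha$ in compact subsets of $(0,\infty)$,*
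$$\mu_m(x(\alpha))\sim\alpha^q\mu_m(x(1)),\qquad\mu_\ell'(x(\alpha))\sim\alpha^q\gamma .$$

*(c) $d/(1+\gamma)=b^{1+o(1)}$, $\;Z\ge ML^2/d^2$, and $Z\to\infty$.*

*(d) If $\chi=O(1)$, then $\gamma^2\sim24\chi$. If $\chi\to\infty$, then $\gamma\to\infty$.*

*Proof.* Scaling the unit cube gives $F_j(\beta z)\ge\beta^jF_j(z)$ for $0<\beta\le1$. Hence
$$F_k(z)\ge F_{k-1}\big((1-1/k)z\big)\min(1,z/k)\ge e^{-1}F_{k-1}(z)\min(1,z/\ell).$$
Also $1\le\mu_\ell(z)\le\lambda z^\ell/\ell!\le\lambda(ez/\ell)^\ell$, so $dz/\ell\ge b/e$. This proves (a).

Since $F_m\ge F_\ell$, we have $\mu_m(x(1))\ge L/d$, and so $Z\ge ML^2/d^2$. For $\ell\ge3$ this tends to infinity, because $d^2\le d^{\ell-1}\ll M\log d$.

*Constant $\ell$.* Here $F_\ell(x(\alpha))=\alpha L/\lambda\to0$, so $x(\alpha)\to0$. We may therefore use $F_k(x)=x^k/k!$. This gives (b) with equality, and
$$\frac d\gamma=\frac{(\ell!\,LM)^{1/\ell}}{\ell L}.\tag{1}$$
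It also gives $Z=2L$ when $\ell=2$. Both $\gamma$ and $\chi$ tend to infinity, so (c) and (d) follow.

*Growing $\ell$.* Now $q=1$ and $L\sim\log d$. By (a),
$$\gamma\le d\mu_m(x(1))\le e^2L\lambda^{1/\ell}=d^{o(1)},$$
which completes (c).

Write $x_*=x(1)$. Since $F_\ell(x_*)\to0$, there is $\theta>0$ for which the density $e^{-\theta y}/g(\theta)$ on $[0,1]$ has mean $x_*/\ell$. Its mean and standard deviation $\sigma$ are both of order $1/(1+\theta)$, and its third moment is $O(\sigma^3)$.

We claim that $\rho=\theta\sigma\sqrt\ell\to\infty$. Otherwise $\theta=O(\ell^{-1/2})$ along a subsequence. Then $x_*=\ell/2-O(\sqrt\ell)$, and the central limit theorem contradicts $F_\ell(x_*)\to0$.

Let $\tilde f_k$ be the $k$-fold convolution of the tilted density, for $k\in\{m,\ell\}$. Then $F_k'(z)=g(\theta)^ke^{\theta z}\tilde f_k(z)$. The density $\tilde f_k$ is log-concave, and its standardization converges weakly to the Gaussian by Lyapunov's theorem. We use two standard facts:

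- a log-concave density of variance 1 is at most 1 [10];
- log-concave densities that converge weakly to the Gaussian converge to it locally uniformly [6].

Since $\rho\to\infty$, the function $y\mapsto\sigma\sqrt{2\pi\ell}\,\tilde f_k(x_*+y/\theta)$ is thus uniformly bounded and tends to 1 locally uniformly. Dominated convergence gives, locally uniformly in $y$,
$$F_k(x_*+y/\theta)\ \sim\ \theta^{-1}F_k'(x_*+y/\theta)\ \sim\ \frac{g(\theta)^ke^{\theta x_*}}{\rho\sqrt{2\pi}}\,e^y.\tag{2}$$
So $x(\alpha)=x_*+(\log\alpha+o(1))/\theta$. This proves (b), and shows that $\gamma\sim\theta L$.

Finally, let $J(\theta)=-\log g(\theta)-\theta x_*/\ell$, viewing the tilted mean $x_*/\ell$ as a function of $\theta$. Then $J(0)=0$ and $J'=\theta\sigma^2$. Thus $J$ is increasing, $J=O(\theta^2)$, and $J\sim\theta^2/24$ as $\theta\to0$. Also $\ell J=\Omega(\rho^2)$. By (2),
$$\log(\lambda/L)=\ell J+\log\rho+O(1)\sim\ell J.$$
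Hence $L^2J(\theta)\sim\chi$, and (d) follows. ∎

### 3.2 Counting paths

Say that a path is *below* $(k,z)$ if it has fewer than $k$ edges, or exactly $k$ edges and noise less than $z$. Put
$$z^*=x(12),\qquad\nu_k=\mu_k(z^*),\qquad\kappa_k=\sum_{1\le i<k}d^i/M,\qquad\Lambda(z)=\kappa_\ell+\mu_\ell(z).$$
By (A3) and Lemma 1,
$$\nu_\ell=12L,\qquad 12L/d\le\nu_m=O(L/b),\qquad M\nu_m^2\asymp Z,\qquad \kappa_\ell=o(L).$$
As $\kappa_m\le\kappa_\ell/d$, we have $\kappa_k=o(\nu_k)$ for both $k=m$ and $k=\ell$.

**Lemma 2.** *Condition on the presence and noises of a path $H$ with at most $2\ell$ edges. Let $v\ne v'$ be any vertices.*

*(a) For $0\le j<k\le2\ell$, the expected number of $k$-edge paths from $v$ to $v'$ with exactly $j$ edges in $H$ is $O((j+1)d^{k-j}/M)$.*

*(b) Let $k\in\{m,\ell\}$. Consider the paths from $v$ to $v'$, not contained in $H$, that are below $(k,z^*)$ when the noise on $H$ is counted as zero. Their expected number is $O(\nu_k)$. Those with fewer than $k$ edges contribute $o(\nu_k)$, and those using an edge of $H$ contribute $O(\nu_k/b)$.*

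*Proof.* Call a maximal run of edges outside $H$ a *gap*. The endpoints and lengths of the gaps determine the rest of the path. Fix these data for $i$ gaps and sum over the internal vertices of the gaps. The result is at most
$$K^{2i}p^{k-j}M^{k-j-i}=K^{2i}d^{k-j}/M^i.$$
For $i=1$, the path follows $H$ for $j$ steps in total at its two ends, which gives at most $4(j+1)$ choices of data. For $i\ge2$ there are $(O(\ell^3))^i$ choices, and these terms are negligible because $\ell^6\ll M$. This proves (a).

For (b), the $k$-edge paths with $j$ edges in $H$ contribute
$$O\big((j+1)\mu_{k-j}(z^*)\big)=O\big((j+1)(e^2/b)^j\nu_k\big).$$
Shorter paths contribute $O(\kappa_k)$, and only $O(\kappa_k/d)$ if they use an edge of $H$. ∎

Give each pair of vertices its noise as a label, or $\infty$ if it is not an edge. The labels are independent, and the event that a given path is present and below $(k,z)$ is decreasing in them.

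For decreasing events $E_i$, Harris's inequality and the Janson inequality of Riordan and Warnke [11] give
$$\prod_i(1-\Pr E_i)\ \le\ \Pr[\text{no }E_i\text{ occurs}]\ \le\ \exp\Big(-\sum_i\Pr E_i+\Delta/2\Big).\tag{3}$$
Here $\Delta$ is the sum of $\Pr[E_i\cap E_j]$ over ordered pairs of distinct dependent events.

**Lemma 3.** *Let $I$ be a set of $O(\ell)$ vertices containing $s$ and $t$. Take at most four distinct pairs $(o_i,v_i)\in\{s,t\}\times(I\setminus\{s,t\})$, and numbers $z_i\le z^*$. The probability that, for every $i$, no path from $o_i$ to $v_i$ with interior outside $I$ is below $(\ell,z_i)$ is at most*
$$(1+o(1))\exp\Big(-\sum_iw_{v_i}\Lambda(z_i)\Big).$$

*Proof.* The expected number of these paths is $\sum_iw_{v_i}\Lambda(z_i)-O(L\ell^2/n)$. None contains another, since their interiors avoid $I$. Applying Lemma 2(b) with each path in turn as $H$ gives $\Delta=O(L^2/b)=o(1)$. Now use (3). ∎

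A *bridge* is an $s$–$t$ path in the graph with $2m$ edges. If its two halves have noises $x$ and $x'$, its *coordinates* are $U=\mu_\ell(x)/L$ and $V=\mu_\ell(x')/L$. It is *early* if $U,V<12$. It is *true* if its halves are the routes from $s$ and $t$ to its midpoint.

**Lemma 4.** *Fix $y\ge1$ and $\alpha,\alpha'\in(0,12]$. The number of bridges with midpoint weight at most $y$, $\;U<\alpha$ and $V<\alpha'$ is*
$$\big(\omega_2([1,y])\,(\alpha\alpha')^q+o_p(1)\big)Z.$$
*The expected number of early bridges is $O(Z)$, and the expected number that are early but not true is $o(Z)$.*

*Proof.* Write $x=x(\alpha)$ and $x'=x(\alpha')$. The mean of the first count is
$$\big(1-O(\ell^2/n)\big)\,\mu_m(x)\mu_m(x')\sum_{u\ne s,t:\ w_u\le y}w_u^2,$$
which has the stated form by Lemma 1(b).

Condition on one counted bridge $H$. Consider the other counted bridges with $j_1$ edges of their first half and $j_2$ edges of their second half in $H$, where $j=j_1+j_2\ge1$. By Lemmas 2(a) and 1(a), their expected number is
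$$O\big((j+1)M\mu_{m-j_1}(x)\mu_{m-j_2}(x')\big)=O\big((j+1)(e^2/b)^jZ\big).$$
So the variance is $O(Z+Z^2/b)=o(Z^2)$, and Chebyshev's inequality applies.

If an early bridge $H$ is not true, some path not contained in $H$ joins a monitor to the midpoint and is below $(m,z^*)$. By Lemma 2(b), this has conditional probability $O(\nu_m)=o(1)$. ∎

### 3.3 Captures and recaptures

Condition on an early bridge $H$ and the noises of its edges. Let its midpoint be $u$, and let its halves have noises $x$ and $x'$.

For a vertex $v\notin H$, let $\xi_v$ indicate that $uv$ is an edge and that no path from $s$ to $v$ avoiding $u$ is below $(\ell,x+\eta_{uv})$. Define $\xi_v'$ in the same way with $t$ and $x'$. Put
$$A^\circ=\sum_v\xi_v,\qquad B^\circ=\sum_v\xi_v',\qquad C^\circ=\sum_v\xi_v\xi_v'.$$

Suppose $H$ is true. The best path from $s$ to $v$ through $u$ is then the first half of $H$ followed by the edge $uv$, when that edge exists. So $\xi_v=1$ exactly when $v\in N_s(u)$, and likewise for $t$. Both halves are shortest paths, so $u$ has only two neighbors on $H$. Hence, for a true bridge,
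$$A_u-A^\circ,\quad B_u-B^\circ,\quad C_u-C^\circ\ \in\{0,1,2\}.\tag{4}$$

**Lemma 5.** *Fix $\epsilon>0$, and put $h=\gamma U^q$, $\;h'=\gamma V^q$. The following hold uniformly over $H$ and its noises.*

*(a) If $U,V\ge\epsilon$ and $U+V\le1-\epsilon$, then up to factors $1+o_p(1)$,*
$$\begin{aligned}A^\circ&=c\,d_u(LU)^{-r}e^{-\Lambda(x)}g(h)&&=b^{1-U+o(1)},\\ B^\circ&=c\,d_u(LV)^{-r}e^{-\Lambda(x')}g(h')&&=b^{1-V+o(1)},\\ C^\circ&=c\,d_u(LU+LV)^{-r}e^{-\Lambda(x)-\Lambda(x')}g(h+h')&&=b^{1-U-V+o(1)}.\end{aligned}$$

*(b) If $U+V\ge1+\epsilon$, then $\mathbb E\,C^\circ=o(1)$.*

*Proof.* For $z\le z^*$ and $v\notin H$, we first show that
$$\Pr[\text{no path from $s$ to $v$ avoiding $u$ is below }(\ell,z)]\sim e^{-w_v\Lambda(z)}.\tag{5}$$
The upper bound is Lemma 3, with $I$ consisting of $v$ and the vertices of $H$. The paths used there avoid $u$ and the edges of $H$.

For the lower bound, count the noise on $H$ as zero. By Lemma 2(b), the probabilities of the offending paths sum to at most $w_v\Lambda(z)+O(L/b)$. Each is at most $K^2p$, and $pL\to0$. So the left side of (3) proves (5). The same arguments give the product formula for up to four distinct monitor–vertex pairs.

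The edges at $u$ are independent of these events. Define
$$\bar A=pw_u\sum_{v\notin H}w_v\int_0^1\exp\big(-w_v\Lambda(\min(x+y,z^*))\big)\,dy .$$
The range $x+y>z^*$ contributes $O(db^{-12})=O(b^{-9})$. Using (5), and monotonicity beyond $z^*$, we get
$$\mathbb EA^\circ=(1+o(1))\bar A+O(b^{-9}),\qquad\mathbb E[A^\circ(A^\circ-1)]\le(1+o(1))\bar A^2.\tag{6}$$
The same holds for $B^\circ$. It also holds for $C^\circ$, with the two values of $\Lambda$ added in the exponent.

For (a), we evaluate the sum over $v$ first. By (A1) and the Abelian theorem for Laplace transforms,
$$\int we^{-(w-1)a}\,d\omega\sim c_0\Gamma(r+1)a^{-r}\qquad(a\to\infty).$$
For $a\ge1$ the integrand is monotone and at most 1. Replacing $\omega$ by the empirical law of the weights outside $H$ therefore changes the integral by $O(n^{-1/3})$. So, uniformly for $a\asymp L$,
$$pw_u\sum_{v\notin H}w_ve^{-w_va}\sim c\,d_u\,a^{-r}e^{-a}.$$

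Next, Lemma 1(b) gives
$$\begin{aligned}\Lambda(x+y)&\ge\Lambda(x)+(1-o(1))hy&&\text{while }x+y\le z^*,\\ \Lambda(x+y)&=\Lambda(x)+(1+o(1))hy&&\text{while }hy\le\sqrt L .\end{aligned}$$
Also $\Lambda(x)=LU+o(L)$. Using the first line for an upper bound and the second for a lower bound,
$$\int_0^1\Lambda(x+y)^{-r}e^{-\Lambda(x+y)}\,\mathbf 1[x+y\le z^*]\,dy\ \sim\ (LU)^{-r}e^{-\Lambda(x)}g(h).$$
This evaluates $\bar A$. The calculation for $C^\circ$ is identical, with initial value $\Lambda(x)+\Lambda(x')$ and slope $h+h'$.

Lemma 1(c) and $\kappa_\ell=o(L)$ give the stated powers of $b$. All three are at least $b^{\epsilon/2}$, so (6) and Chebyshev's inequality prove (a).

For (b), suppose $U\ge V$, so that $U\ge1/2$. While $x+y\le z^*$, Lemma 1(b) gives $\Lambda(x+y)\ge LU+\gamma y/4$. Also $\Lambda(x'+y)\ge LV$ and $w_v\ge1$. Hence
$$\mathbb EC^\circ=O\big(d\,g(\gamma/4)\,b^{-U-V}+b^{-9}\big)\le b^{-\epsilon+o(1)}+O(b^{-9}).\qquad∎$$

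### 3.4 Proof of Theorem 1

We first show that *all but $o_p(Z)$ vertices of $\mathcal S$ are midpoints of true early bridges.* Since $Z\to\infty$, we may ignore $s$ and $t$. We may also assume $\operatorname{dist}(s,t)\ge m$, which fails with probability at most $\kappa_m=o(1)$.

Let $u\in\mathcal S$. At most two members of $N_s(u)\cap N_t(u)$ are parents of $u$, so some $v$ is a child of $u$ in both trees.

By Lemma 3, the expected number of vertices $v$ lacking a route below $(\ell,z^*)$ from one of the monitors is
$$O(nb^{-12})=O(n/d^4)=o(Z).$$
Each such $v$ has at most one parent in the tree of $s$, so these account for $o_p(Z)$ vertices $u$.

For every other $u$, the routes $P$ from $s$ and $P'$ from $t$ are both below $(m,z^*)$. Neither contains the other, because $\operatorname{dist}(s,t)\ge m$.

The expected number of paths from $s$ that are below $(m,z^*)$ is $O(n\nu_m)$. Given such a path $P$, Lemma 2(b) bounds by $o(\nu_m)$ the expected number of possible $P'$ that have fewer than $m$ edges or share an edge with $P$. The same holds with the monitors exchanged. These cases account for $o_p(n\nu_m^2)=o_p(Z)$ vertices.

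In the remaining case, $P$ and $P'$ have $m$ edges each and share no edge. Routes are unique, so a common vertex other than $u$ would force a common final segment. Thus $P\cup P'$ is a true early bridge, as claimed.

Now fix $\epsilon>0$ and divide the early bridges into three classes. By Lemma 4, all but $o_p(Z)$ of them are true, and distinct true bridges have distinct midpoints. Their expected number is $O(Z)$. So, by Markov's inequality, any conclusion of Lemma 5 fails for only $o_p(Z)$ of them.

- **$U,V\ge\epsilon$ and $U+V\le1-\epsilon$.** By (4) and Lemma 5(a), all but $o_p(Z)$ midpoints lie in $\mathcal S$ and satisfy part (b) of the theorem. Indeed, the factors $e^{-\Lambda}$ cancel in $A^\circ B^\circ/C^\circ$, leaving $d_uR(U,V)$.
- **$U+V\ge1+\epsilon$.** By (4) and Lemma 5(b), only $o_p(Z)$ midpoints lie in $\mathcal S$.
- **All others.** By Lemma 4, there are at most $(O(\epsilon^q)+o_p(1))Z$ of these.

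Lemma 4 shows that the counting measure of $(w_u,U,V)$ over early bridges, divided by $Z$, converges in probability to
$$\omega_2(dw)\;q^2(UV)^{q-1}\,dU\,dV.$$
The triangle $U+V<1$ has mass $a_q$. Letting $\epsilon\to0$ proves (a) and (b).

For (c), let $s'$ be a monitor from another pair. The expected number of early $s$–$t$ bridges through $s'$ is $O(Z\ell/n)$. Given any other early bridge, Lemma 2(b) shows that $s'$ has a path below $(m,z^*)$ to its midpoint with probability $O(\nu_m)=o(1)$. By the opening claim, applied to both pairs, their sets $\mathcal S$ share only $o_p(Z)$ vertices. ∎

*Discussion:* The sketch in [7] needs capture probabilities that are equal across the links of $u$ and bounded away from zero. Theorem 1(b) shows that a typical retained vertex has $A_u/\deg(u)\le b^{-U_u+o(1)}$, which tends to zero. The two monitors also favor the same links, because they face the same noise and the same neighbor weights.

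## 4 False power laws

Say that a random variable $Y$ has *exponent* $\tau$ if $\Pr[Y>y]\sim\text{const}\cdot y^{1-\tau}$. This corresponds to degree frequencies $k^{-\tau}$. Both results below rest on the estimate
$$\Pr[U^{-q}+V^{-q}>y]\sim\frac{2}{a_q\,y}\qquad(y\to\infty).\tag{7}$$

To see it, note that $(\alpha,\beta)=(U^q,V^q)$ is uniform on the region $\alpha^{1/q}+\beta^{1/q}<1$ of the positive quadrant, which has area $a_q$. The part of this region with $\min(\alpha,\beta)<\epsilon$ has area asymptotic to $2\epsilon$.

The event in (7) holds if $\min(\alpha,\beta)<1/y$. Conversely, it forces either $\min(\alpha,\beta)<1/(y-\sqrt y)$, or both $\min(\alpha,\beta)<2/y$ and $\max(\alpha,\beta)<1/\sqrt y$. The last case has area $O(y^{-3/2})$. This proves (7).

### 4.1 Random graph, $G_{n,p}$

**Corollary 1.** *In $G_{n,p}$, under (A2) and (A3):*

*(a) $\widehat{\deg}(u)/\deg(u)\Rightarrow1$ if and only if $\chi\to0$.*

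*(b) If $24\chi\to\gamma_0^2\in(0,\infty)$, with $\gamma_0>0$, then*
$$\frac{\widehat{\deg}(u)}{\deg(u)}\Rightarrow\frac{g(\gamma_0U)\,g(\gamma_0V)}{g(\gamma_0(U+V))}<1 .$$

*(c) If $\chi\to\infty$, then $\gamma\to\infty$ and*
$$\frac{\widehat{\deg}(u)}{d/\gamma}\Rightarrow U^{-q}+V^{-q},$$
*a law of exponent 2. For constant $\ell$ the scale is*
$$\frac d\gamma=\frac{\big((\ell-1)!\;n\log n\big)^{1/\ell}}{\log n}.$$

*Proof.* Here $r=0$ and $c=1$. Apply Theorem 1 and Lemma 1(d).

If $\gamma\to0$, then $R\to1$. In (b), bounded $\chi$ forces $\ell\to\infty$, so $q=1$. The strict inequality holds because $e^{-hy}$ and $e^{-h'y}$ are both strictly decreasing in $y$, and hence positively correlated.

In (c), use $g(h)\sim1/h$, then (7) and (1). The "only if" in (a) follows by applying (b) or (c) to a subsequence. ∎

*Discussion:* We always have $\chi=O((\log d)^4/\log n)$. This is the true order whenever $\lambda\ge d^{\epsilon}$ for a fixed $\epsilon>0$. In that case the estimator breaks down at
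$$d=\exp\big(\Theta((\log n)^{1/4})\big).$$

For constant $\ell$, neither the scale nor the limit law depends on $d$. Throughout the allowed part of the range $(n\log n)^{1/\ell}\ll d\ll(n\log n)^{1/(\ell-1)}$, the estimator returns the same distribution.

For example, take $d=\sqrt n$. Almost all finite estimates then have order $n^{1/3}/(\log n)^{2/3}$. The estimated fraction of degrees below $d/2$ tends to 1, while the true fraction tends to 0. Theorem 1 of [7] asserts that the two differ by $O(1/d)$. That theorem does not name a tie-breaking rule, and it fails for the one used in the accompanying experiments.

### 4.2 Random graphs with unequal weights

**Corollary 2.** *Assume (A1)–(A3), with $r>0$ and $\log d\ll(\log n)^{1/4}$. Put $k_0=c_0\Gamma(r+1)\,np/(\log d)^r$. Then $(U,V)$ is uniform on the triangle, and*
$$\frac{\widehat{\deg}(u)}{k_0}\Rightarrow Y=W\left(\frac1U+\frac1V\right)^r,\qquad\Pr[Y>y]\sim4\,\mathbb E[W^{1/r}]\;y^{-1/r}.$$
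*Thus the limit law has exponent $1+1/r$, although with high probability all true degrees are within a factor $K+o(1)$ of one another.*

*Proof.* We have $\chi\to0$ and $\ell\to\infty$. So $\gamma\to0$, $\;q=1$ and $L\sim\log d$. Also $c\deg(u)\sim c_0\Gamma(r+1)\,np\,w_u$. Theorem 1 now gives the limit. Since $W$ is bounded and independent of $(U,V)$, the tail follows from (7) with $a_1=1/2$. ∎

*Discussion:* Weights uniform on $[1,2]$ give exponent 2. The law $\omega([1,1+y])=y^{5/6}$ on $[1,2]$ gives exponent 2.2, within the range usually reported for the internet. Any $\tau>1$ is obtained from $r=1/(\tau-1)$.

These are statements about limit laws, in which $n\to\infty$ before $y\to\infty$. In Corollary 2 a typical estimate is too small by a factor of order $(\log d)^r$, so the room for the false tail grows slowly. We make no claim about the small degrees simulated in [7], or about the actual internet data.

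## 5 Removing the false tail

The false tail arises because $R(U_u,V_u)$ varies between vertices. By Theorem 1(b), the coordinates can be read from $A_u$, $B_u$ and $C_u$, so we can hold them nearly fixed. Let
$$\mathcal S_\delta=\{u\in\mathcal S:\ A_u\text{ and }B_u\text{ both lie in }[C_u^{2-\delta},C_u^{2+\delta}]\}.$$
This set is defined without knowledge of $d$, $\ell$, $\omega$ or the noise.

**Corollary 3.** *Assume (A1)–(A3), and fix $0<\delta<1/2$. Then $|\mathcal S_\delta|/|\mathcal S|$ converges in probability to a positive constant. All but an $o_p(1)$ fraction of the vertices in $\mathcal S_\delta$ satisfy*
$$\widehat{\deg}(u)=(1+O(\delta))\,R(\tfrac13,\tfrac13)\deg(u),$$
*where the implied constant depends only on $r$. The empirical law of their weights converges in probability to $\omega_2$.*

*Proof.* Consider the set of $(U,V)$ in the triangle for which both
$$\frac{1-U}{1-U-V}\qquad\text{and}\qquad\frac{1-V}{1-U-V}$$
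lie in $[2-\delta,2+\delta]$. It has positive area and a null boundary, and it lies within $O(\delta)$ of $(1/3,1/3)$.

By Theorem 1, membership of $(U_u,V_u)$ in this set agrees with membership of $u$ in $\mathcal S_\delta$ for all but $o_p(Z)$ vertices of $\mathcal S$. On this set, $R$ differs from $R(1/3,1/3)$ by a factor $1+O(\delta)$, uniformly in $\gamma$ and $L$. The claim about weights follows because $W$ is independent of $(U,V)$. ∎

*Discussion:* For small $\delta$, these estimates reproduce the true degree distribution weighted by the square of the degree, up to one common scale factor. The weighting is known and can be inverted. It arises because a vertex must be reached early twice, and each time its chance is proportional to its degree.

## 6 Conclusion

A power law that survives recapture correction need not belong to the graph. In the model studied here, the correction can produce a limit law of any exponent greater than 1 from degrees that lie within a constant factor of one another. It can also produce exponent 2 from $G_{n,p}$. Stratifying by the observed counts removes the false tail.

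The analysis leaves open constant average degree, unbounded weights, partial target sets, and a growing number of monitors. The next step toward interpreting measured data would be to carry the selection rule of Section 5 over to these settings.
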